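# The Best Second Order Inclusion Function for $C^{1,1}$ Objectives Is Not Computable – The Two Dimensional Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval global optimization algorithm collects enclosures of the objective function and of its derivatives on finitely many boxes. We study the best lower bound that such data imply. For three function values and one derivative enclosure in one variable, this bound is the kite. It can be computed exactly for first order data in any dimension, and for second order data in one variable. We prove that for second order data in two variables no algorithm approximates it, not even within a fixed factor of the overestimation. This result concerns functions with Lipschitz gradient, and intervals of zero width are allowed. If the data may be rounded outward by $\delta$, then linear programming gives a bound that is optimal up to the rounding. With $\delta$ written in binary, the corresponding decision problem is EXPTIME-complete in two variables. This hardness persists when only polynomial objective functions are admitted and all intervals have positive width.

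**Keywords:** inclusion function, interval global optimization, interval Hessian, computability, computational complexity.

## 1. Introduction

Interval branch-and-bound methods for the problem

$$\min_{x\in X} f(x),$$

where $X\subset\mathbb R^n$ is a box, depend on good lower bounds for $f$. The optimal centered form [1] and the linear boundary value form [13] derive such bounds from function values and a derivative enclosure. Vinkó, Lagouanelle and Csendes [15] observed that the data of the two forms, taken together, imply more than either form does. Their kite inclusion function extracts everything these data contain. Related forms exist in several variables [7, 16], and new bivariate forms of higher order are still being designed [17].

An algorithm knows much more than three function values. It has enclosures on many overlapping boxes, and a second order algorithm, like the one in [15], also has enclosures of the second derivatives. The aim of this paper is to decide whether an inclusion function can make the best use of all this information.

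Boxes are closed and axis-parallel, and they may be degenerate. All input numbers are rational and written in binary. We put $t_+=\max\{t,0\}$. The class $C^{0,1}$ consists of the Lipschitz functions, and $C^{1,1}$ of the functions with Lipschitz gradient.

*Definition 1.* A *table* $\mathcal D$ of order $k\in\{1,2\}$ on $X$ is a finite list of *entries* $(Y,\alpha,I)$. Here $Y\subseteq X$ is a box, $\alpha$ is a multi-index with $|\alpha|\le k$, and $I$ is a compact interval. If $|\alpha|=k$, then $Y$ must have interior points. For each $\alpha$ there is at least one entry with $Y=X$. A function $g\in C^{k-1,1}(X)$ *fits* $\mathcal D$ if $\partial^\alpha g\in I$ on $Y$ for every entry (almost everywhere if $|\alpha|=k$). The table is *consistent* if some function fits it.

*Definition 2.* The *best lower bound* on a box $Y\subseteq X$ is

$$\underline F_{\mathcal D}(Y)=\inf\{g(x)\mid x\in Y,\ g \text{ fits }\mathcal D\}.$$

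*Definition 3.* The *rounded table* $\mathcal D_\delta$ of a second order table is obtained by widening every interval by $\delta$ at both ends. Moreover, the box of every entry with $|\alpha|=2$ and $Y\ne X$ is shrunk by $\delta$ on each side, and the entry is dropped if no interior remains.

Section 2 shows that $\underline F_{\mathcal D}$ is computable when $k=1$ or $n=1$. We prove that these are the only such cases. For $k=n=2$, every algorithm that returns valid bounds overestimates, on some tables, arbitrarily many times more than $\underline F_{\mathcal D}$ does (Theorem 1 and Corollary 1). This happens although the functions fitting a table form a compact convex set, defined by linear inequalities with piecewise constant bounds.

Theorem 1 uses intervals of zero width and functions with discontinuous Hessians. Theorem 2 removes both features by rounding, and determines the complexity that remains: the problem becomes EXPTIME-complete. It therefore has no polynomial time algorithm, and this conclusion needs no unproved hypothesis.

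Both theorems are worst case statements about specially constructed tables. They limit what can be inferred from given data, without further evaluations of $f$.

## 2. Best bounds that can be computed

### 2.1. First order data

Let $Y=[a,b]$, and let the table consist of $f(a),f(c),f(b)$, a derivative enclosure $[L,U]$ with $L<0<U$, and a sufficiently wide range enclosure. The least function that fits this table is the lower contour of the kite. Hence $\underline F_{\mathcal D}(Y)$ is the bound of [15]. General first order data were treated by Edalat, Lieutier and Pattinson [2], who reduced consistency to linear programming. Their method gives the following.

LEMMA 1 (after Edalat, Lieutier and Pattinson). *For a consistent first order table, $\underline F_{\mathcal D}(Y)$ is rational and computable. For fixed $n$ the time is polynomial.*

*Proof.* Take the grid generated by all the boxes, including $Y$, and refine it by the coordinates of a point $x\in Y$. The entries give linear inequalities for the values at the vertices and for the increments along the edges. Conversely, the multilinear interpolant of a solution of these inequalities fits the table. While $x$ ranges over one face of the original grid, the inequalities are jointly linear in $x$ and the values. Thus one linear program for each face in $Y$ suffices. $\square$

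### 2.2. Second order data

LEMMA 2. *For a consistent second order table in one variable, $\underline F_{\mathcal D}(Y)$ is an algebraic number that can be computed exactly.*

*Proof.* Cut $X$ at the endpoints of all the boxes and at a point $x\in Y$. On each piece the conditions are $g\in I_0$, $v=g'\in I_1$ and $v'\in I_2$. We replace $g$ there by a quadratic spline with boundedly many knots and the same end values and end slopes.

If $v$ has two zeros, then $0\in I_1\cap I_2$. Between its first and last zero, replace $v$ by $\tau\max\{v,0\}$ or $\tau\min\{v,0\}$, choosing $\tau\in[0,1]$ to preserve the integral. In all cases we obtain at most three intervals on which $g$ is monotone, so that the condition $g\in I_0$ follows from the end values.

On such an interval consider the admissible derivatives with the given sign and end values. The least and the greatest of them are piecewise linear with at most three pieces, and a convex combination of these two has the required integral. The problem is now semialgebraic in finitely many variables, and Tarski's theorem [14] applies. $\square$

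Related univariate results are given in [8]. In several variables, Le Gruyer [10] found the exact least Lipschitz constant of the gradient of a function with finitely many prescribed values and gradients. Fefferman [3] computes planar interpolants whose $C^2$ norm is within a factor $1+\varepsilon$ of the least possible. Range restrictions can be included at the cost of a constant factor [4]. In these works a single norm controls the second derivatives on the whole domain. The classical hardness results of interval computation, such as the NP-hardness of range computation for polynomials [9], require a growing number of variables. Our results come from letting the Hessian enclosure vary from box to box, and two variables suffice.

## 3. Dilation systems

We first encode computations in linear inequalities between functions of one variable.

*Definition 4.* A *dilation system* has finitely many unknown functions $z_P$. It consists of conditions $z_P(1/2)=0$ for some indices $P$, and of finitely many inequalities

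$$z_P(s)\le c\sum_{j}z_{Q_j}(\lambda_j s),\qquad c\in\{1,\tfrac12\},\quad \lambda_j\in\mathbb Q_{>0}. \tag{1}$$

The sums are nonempty, and terms may be repeated. A *solution* is a family of functions on $(0,1/2]$ that satisfies these conditions whenever all the arguments lie in $(0,1/2]$.

For $\theta\in[1/2,1)$, a *$\theta$-barrier* is a family of nonnegative functions $a_P\in C^2(\mathbb R)$ with $|a_P|,|a_P'|,|a_P''|\le1$. It must satisfy the conditions at $1/2$, and it must satisfy (1) for all real $s$ with $\theta c$ in place of $c$.

### 3.1. Rules on the integers

Consider finitely many predicates on the positive integers, some axioms $P(1)$, and rules

$$P(m)\Leftarrow Q_1(\mu_1m),\dots,Q_l(\mu_lm),\qquad \mu_j\in\mathbb Q_{>0},\quad 1/\mu_1\in\mathbb N. \tag{2}$$

A rule applies only when all its arguments are positive integers. Let $S_P$ be the set of those $m$ for which $P(m)$ has a finite derivation. Let the integer $K$ bound the numerators and denominators of all the $\mu_j$, and put $\Lambda=24K^{12}$.

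The *associated dilation system* has the condition $z_P(1/2)=0$ for each axiom. For each rule it has the inequality

$$z_P(s)\le\Lambda\sum_j z_{Q_j}(s/\mu_j),$$

in which the factor $\Lambda$ is produced by repeating the terms. We define

$$b(t)=(1-4t^2)_+^3,\qquad \omega(s)=\Big(\frac{s^2}{1+s^2}\Big)^3,\qquad \varphi_P(m)=1-\sum_{i\in S_P}b(m-i).$$

LEMMA 3. *Every solution of the associated system satisfies $z_P(1/(2m))\le0$ for $m\in S_P$. With an absolute constant $C_0\in\mathbb N$, the functions*

$$a_P(s)=C_0^{-1}\,\omega(s)\,\varphi_P\big(1/(2|s|)\big),\qquad a_P(0)=0,$$

*form a $\frac12$-barrier. For positive integers $m\notin S_P$ we have $a_P(1/(2m))=C_0^{-1}(4m^2+1)^{-3}$.*

*Proof.* The first assertion follows by induction on derivations. The last one, and the conditions at $1/2$, follow by substitution.

The functions $\varphi_P$ have uniformly bounded derivatives up to order two, and $\varphi_P=1$ on $(0,1/2]$. Near $s=0$ the $j$-th derivative of $a_P$ is $O(|s|^{6-2j})$ for $j\le2$. Thus $a_P\in C^2(\mathbb R)$, and a suitable $C_0$ gives the required bounds.

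For real $m>0$ put $d_P(m)=\min\{\operatorname{dist}(m,S_P),1/2\}$. Then

$$4d_P^2\le\varphi_P\le12d_P^2. \tag{3}$$

Fix a rule (2), and let $e=\max_j d_{Q_j}(\mu_jm)$. We claim that $d_P(m)\le2K^3e$. This is clear if $e\ge1/(4K^3)$.

Otherwise choose $m_j\in S_{Q_j}$ with $|\mu_jm-m_j|\le e$. The number $m_0=m_1/\mu_1$ is an integer, and $|m-m_0|\le Ke$. Hence $|\mu_jm_0-m_j|\le2K^2e<1/K$. The number $\mu_jm_0-m_j$ is rational with denominator at most $K$, so it is zero. Therefore $m_0\in S_P$, which proves the claim.

Since $\omega(s)\le K^6\omega(s/\mu_j)$, the claim and (3) give $a_P(s)\le12K^{12}\sum_ja_{Q_j}(s/\mu_j)$. $\square$

### 3.2. Counter machines

LEMMA 4. *There is a system of rules (2) with a predicate $P$ for which $S_P$ is undecidable.*

*Proof.* There is a two-counter machine for which it is undecidable from which initial counter values $(i,j)$ it halts [12]. We encode $(i,j)$ as $m=2^i3^j$. Zero tests are made by a side premise, a device of Lincoln, Mitchell, Scedrov and Shankar [11].

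The predicates $G_2,G_3,G$ have axioms at $1$. For $p=2,3$ their rules are $G_p(m)\Leftarrow G_p(m/p)$ and $G(m)\Leftarrow G(m/p)$. Each state $q$ has a predicate $P_q$ with the following rules.

- If $q$ is a halting state, then $P_q(m)\Leftarrow G(m)$.
- If $q$ increments the first counter and goes to $q'$, then $P_q(m)\Leftarrow G(m),P_{q'}(2m)$.
- If $q$ decrements the first counter and goes to $q'$, or goes to $q''$ when this counter is zero, then $P_q(m)\Leftarrow P_{q'}(m/2)$ and $P_q(m)\Leftarrow G_3(m),P_{q''}(m)$.

For the second counter exchange $2$ and $3$. By induction, $P_q(m)$ is derivable exactly when $m=2^i3^j$ and the machine halts from $(q,i,j)$. Take for $P$ the predicate of the initial state. $\square$

## 4. Tables that simulate dilation systems

PROPOSITION 1. *From a dilation system and a rational $\theta\in[1/2,1)$ one can compute in polynomial time a second order table $\mathcal D$ on a square in $\mathbb R^2$, a piecewise polynomial $f$ that fits $\mathcal D$, rational numbers $\eta,C>0$, and segments $p_P(s)=(x_P+s,y_P)$ with the following properties. For a function $g$ put $z_P(s)=f(p_P(s))-g(p_P(s))$.*

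(a) *If $g$ fits $\mathcal D$, then the $z_P$ form a solution.*

(b) *If $g$ fits $\mathcal D_\delta$ and $\delta\le1/8$, then they form a solution up to an additive error $C\delta$ in each condition.*

(c) *For each $\theta$-barrier $(a_P)$, some $g$ that fits $\mathcal D$ has $z_P=\eta a_P$ on $(0,1/2]$.*

The proof occupies this section. We write

$$f=h-xy,\qquad g=f+u,\qquad H=h+u=g+xy.$$

Constant bounds for a second derivative of $H$ are entries for $g$. To *pin* a point means to prescribe $g=f$ and $\nabla g=\nabla f$ there.

An entry of second order bounds the difference quotients of the corresponding first derivative along every segment of the appropriate direction in its box. This follows from Fubini's theorem and continuity. We draw conclusions from second order entries only in this way.

### 4.1. Wires, gates and comparators

A *wire* is an axis-parallel rectangle of width $2$ with a direction. Its transverse coordinate $s\in[-1,1]$ is measured from its center line. Up to translation, $s$ equals $x$, $-x$, $y$ or $-y$ when the wire is directed up, down, right or left, respectively. The longitudinal coordinate is denoted by $t$.

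A *gate* joins a *host* wire to one end of a perpendicular *side* wire. In the *standard gate* the host is $|x|\le1$, directed up. The side wire is $|y|\le1$, directed right, and it ends at $x=-1$. The gate consists of three squares of the host:

$$Y_1=[-1,1]\times[-5,-3],\qquad Y_2=[-1,1]\times[-3,-1],\qquad Y_3=[-1,1]^2.$$

For $|x|\le3/2$ we attach to it the $C^{1,1}$ function

$$\Omega(x,y)=\tfrac12(x+y+4)_+^2-(y+2)_+^2+\tfrac12(y-x)_+^2 .$$

On the host, $\Omega$ vanishes below the gate. Wherever $y\ge x$, it equals $(x+2)^2$.

An *adder* is obtained from the standard gate by translations, by reflections in the axes, and by exchanging $x$ and $y$ together with a change of sign of $\Omega,h,u$. A *splitter* is obtained from an adder by changing the sign of $\Omega,h,u$ and reversing the directions of both wires. Thus the side wire of a splitter begins at the gate.

A *network* is a finite family of wires that meet only in gates and in perpendicular crossings. An end that is not attached to a gate is *free*. Distinct parallel wires are at least $20$ apart, and so are distinct gates, crossings and free ends. Wires that do not meet are also at least $20$ apart. Removing the gates cuts each wire into *stretches*.

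Let $\zeta$ be an even piecewise polynomial $C^2$ function that equals $1$ on $[-1,1]$, decreases strictly on $[1,3/2]$, and vanishes beyond. For each wire choose a quadratic polynomial $A$. Choose also a similar cutoff $\chi(t)$, which equals $1$ up to two units beyond the ends of the wire and vanishes from three units beyond them. We put

$$h=\sum_{\text{wires}}\zeta(s)\chi(t)\Big(A(s)+\sum_{\text{gates hosted by the wire}}\Omega\Big), \tag{4}$$

where each $\Omega$ is transformed together with its gate.

On every stretch, $h$ is a quadratic polynomial in $s$, called its *trace*, plus a function of $t$. On the standard gate,

$$h=A_1(x)+\zeta(y)B(y)+\Omega(x,y)$$

with quadratic polynomials $A_1$ and $B$. The table has the following entries.

*Stretches.* We prescribe $H_{xy}=0$ and pin the four corners. Then $u$ is the sum of a function of $s$ and a function of $t$. We write the former as $\sigma z(s)$ with $z(\pm1)=0$, where $\sigma=1$ on horizontal wires and $\sigma=-1$ on vertical wires. We call $z$ the *signal* of the stretch. On every cross-section with a pinned endpoint, $u=\sigma z$. On some stretches, called *closed*, we also prescribe $H_{ss}=h_{ss}$. This forces $z=0$.

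*Gates.* We pin the corners of the three squares. In the standard position we prescribe

$$\begin{aligned}
&H_{yy}\in[0,1] &&\text{on }Y_1,\\
&H_{xy}=1&&\text{on }Y_2,\\
&H_{xy}\in[0,1],\quad H_{yy}\in[B''-1,B''+1]&&\text{on }Y_3.
\end{aligned} \tag{5}$$

For the other gates these conditions are transformed accordingly.

*Comparators.* Some crossings of an upward wire with a rightward wire are *comparators*, each with a rational parameter $\lambda>0$. No wire meets more than one comparator. Let $(x_0,y_0)$ be the center of the crossing, and write $x=x_0+s$, $y=y_0+t$. We choose the polynomials $A$ of the two wires so that their traces here are $\lambda s^2/2+y_0s$ and $t^2/(2\lambda)+x_0t$. On the crossing square this gives

$$f=\frac{(t-\lambda s)^2}{2\lambda}-x_0y_0. \tag{6}$$

We pin the corners of this square and prescribe $g\in[-x_0y_0,M]$ for $|s|,|t|\le1/2$. On wires without a comparator, $A$ is arbitrary, and we take $A=0$.

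Finally, $X$ is a square that contains the support of $h$. On $X$, the function $g$ and all its derivatives up to order two are enclosed in $[-M,M]$. The number $M$ is fixed in Subsection 4.4. By (4) and (6), $f$ fits the table when $M$ is large.

### 4.2. Inequalities between the signals

At a gate, $z_{\rm in}$ and $z_{\rm out}$ denote the signals of the host before and after the gate, and $z_{\rm side}$ denotes the signal of the side wire. At a comparator, $z_{\rm v}$ and $z_{\rm h}$ denote the vertical and the horizontal signal.

LEMMA 5. *If $g$ fits the table, then*

$$\begin{aligned}
z_{\rm out}&\le z_{\rm in}+z_{\rm side}&&\text{at an adder},\\
z_{\rm out}&\le z_{\rm in}-z_{\rm side}&&\text{at a splitter},\\
z_{\rm v}(s)&\le z_{\rm h}(\lambda s)&&\text{at a comparator, if }|s|,|\lambda s|\le1/2.
\end{aligned}$$

*Proof.* Consider the standard gate and fix $x\in[-1,1]$. We have $u_{xy}=0$ on the preceding stretch and on $Y_2$. Together with the pins, this gives $u_y=0$ on the lines $y=-5,-3,-1$, and

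$$u(x,-1)=u(x,-3).$$

On $Y_1$ the function $H_y(x,\cdot)$ rises from $0$ to $x+1$ with slope in $[0,1]$. The linear boundary value form, applied to this function, gives $H_y\ge(x+y+4)_+=h_y$. Hence

$$u(x,-3)\ge u(x,-5).$$

On $Y_3$ we have $h_y=B'(y)+(x-y)_+$. Below the diagonal $h_{yy}=B''-1$, so $u_{yy}\ge0$ there. As $u_y(x,-1)=0$, we obtain

$$u(x,x)\ge u(x,-1).$$

The rectangle $[-1,x]\times[x,1]$ lies above the diagonal. There $h_{xy}=0$, and thus $u_{xy}\ge0$. Since $u(-1,1)=0$, this gives

$$u(x,1)+u(-1,x)\ge u(x,x).$$

The four relations add up to $-u(x,1)\le-u(x,-5)+u(-1,x)$, which is the first inequality.

The transformations that define adders preserve the signs of the signals. They also preserve the equality of the transverse coordinates of the two wires along the diagonal. In passing to a splitter, all signals and both transverse coordinates change sign, and "in" is exchanged with "out". This gives the second inequality.

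On a comparator, $u=z_{\rm h}(t)-z_{\rm v}(s)$. By (6), the range enclosure implies $u\ge0$ on the line $t=\lambda s$ within the inner square. $\square$

### 4.3. Functions with prescribed signals

We next show that the inequalities of Lemma 5 are almost sufficient for small nonnegative signals.

LEMMA 6. *Let $\beta\in C^2(\mathbb R)$ have constant sign, let $|\beta''|\le\kappa$, and let $0<\kappa\lambda\le1/2$. Then, for all $r$ and $t$,*

$$\beta(t)+\frac{(t-r)^2}{2\lambda}\ge\beta(r)-2\kappa\lambda|\beta(r)|.$$

*Proof.* By Taylor's formula, the left side is at least

$$\beta(r)+\beta'(r)(t-r)+\frac{(t-r)^2}{4\lambda}\ge\beta(r)-\lambda\beta'(r)^2.$$

Taylor's formula and the constant sign also give Glaeser's inequality $\beta'^2\le2\kappa|\beta|$ [5]. $\square$

Fix an even function $\psi\in C^2(\mathbb R)$ with $0\le\psi\le1$, equal to $1$ on $[-1/2,1/2]$ and supported in $[-3/4,3/4]$.

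LEMMA 7. *Let $0<\kappa\le1/20$, and let $\kappa\lambda\le1/2$ for all comparators. Assign to each stretch a nonnegative function $w\in C^2(\mathbb R)$, with $w=0$ on closed stretches. Suppose that $w$, $\psi w$ and their first two derivatives are bounded in absolute value by $\kappa$, and that on $\mathbb R$*

$$\begin{aligned}
w_{\rm out}&\le w_{\rm in}+(1-2\kappa)w_{\rm side}&&\text{at adders},\\
w_{\rm out}&\le w_{\rm in}-(1+2\kappa)w_{\rm side}&&\text{at splitters},\\
w_{\rm v}(s)&\le(1-2\kappa\lambda)\,w_{\rm h}(\lambda s)&&\text{at comparators}.
\end{aligned}$$

*Then there is a function $u$ with the signals $\psi w$ such that $f+u$ satisfies all the conditions of the table that do not involve $M$. The $C^{1,1}$ norm of $u$ is bounded by an absolute constant.*

*Proof.* Each stretch contributes $\sigma\psi(s)w(s)$ to $u$. At crossings the contributions are added, and beyond a free end they are cut off by $\chi$. The range enclosure of a comparator holds by (6) and Lemma 6, because $\psi=1$ on its inner square.

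It remains to define $u$ on the gates. Transform a gate to the standard position, and denote the transformed signals by $z_{\rm in}$, $z_{\rm out}$ and $\beta$. For adders and splitters alike, $\beta$ has constant sign and

$$z_{\rm out}\le z_{\rm in}+\beta-2\kappa|\beta|. \tag{7}$$

Define

$$V(x,y)=\int_{-\infty}^y\big(\max\{\beta'(t),x-t\}-(x-t)_+\big)\,dt .$$

Let $t^*(x)$ be the solution of $t+\beta'(t)=x$. It is a $2$-Lipschitz function of $x$, and

$$V_x=\min\{y,t^*(x)\}-\min\{y,x\}.$$

Hence $V\in C^{1,1}$ with bounded norm. We have $V=\beta(y)$ for $x\le-7/8$, and $V=0$ for $x\ge7/8$ or $y\le-3/4$. For $y\ge3/4$, splitting the integral at $t^*(x)$ gives $V=-\tilde\beta(x)$, where

$$\tilde\beta(x)=\beta(t^*)+\tfrac12(t^*-x)^2=\min_t\big(\beta(t)+\tfrac12(t-x)^2\big)$$

is the Moreau envelope of $\beta$. Lemma 6 shows that $\beta-2\kappa|\beta|\le\tilde\beta\le\beta$.

Now put

$$\nu(x)=\frac{2\,(z_{\rm in}+\tilde\beta-z_{\rm out})(x)}{1-x^2}.$$

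This function is supported in $[-3/4,3/4]$, and (7) gives $0\le\nu\le96\kappa/7\le1$. Let

$$R(x,y)=\int_{-5}^{\min\{y,-3\}}\Big(\tfrac12(x+1)(t+5)-(x+t+4)_+\Big)\,dt .$$

The integrand vanishes at $t=-5$ and $t=-3$, and $R=(1-x^2)/2$ for $y\ge-3$. On the gate we set

$$u=-z_{\rm in}(x)+\nu(x)R(x,y)+V(x,y).$$

This function joins $-z_{\rm in}(x)$ at the bottom, $-z_{\rm out}(x)$ at the top, $\beta(y)$ on the left and $0$ on the right, in each case with a continuous gradient. It vanishes near the pins.

We check (5). On $Y_1$,

$$H_y=(1-\nu(x))(x+y+4)_++\tfrac12\nu(x)(x+1)(y+5),$$

so $H_{yy}\in[0,1]$. On $Y_2$ the function $u$ depends on $x$ only. On $Y_3$,

$$H_y=B'(y)+\max\{\beta'(y),x-y\},$$

so $H_{xy}\in[0,1]$ and $|H_{yy}-B''|\le1$. $\square$

### 4.4. The network

*Proof of Proposition 1.* We use five kinds of nodes. The inequalities stated for them follow from Lemma 5.

- A *bend* is an adder whose incoming host stretch is closed and begins at a free end. It turns through a right angle, and its output is at most its input.
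- A *sum* is an adder with two inputs.
- A *branch* with parameter $\lambda$ is a comparator whose vertical wire begins at a free end. The horizontal input $z$ passes through, and the vertical output is at most $z(\lambda s)$.
- A *merge* is a comparator with $\lambda=1$ whose horizontal wire then ends freely. The vertical wire continues, and its signal is at most each of the two inputs.
- A *half* is a splitter whose two outputs are connected to a merge. Its output is at most half of its input.

For each index $Q$ there is an upward *main stretch*, and $p_Q$ is its initial cross-section. If the system contains the condition $z_Q(1/2)=0$, we prescribe $g=f$ at $p_Q(1/2)$.

The line leaving the main stretch of $Q$ passes through one branch for each term $z_Q(\lambda s)$ on a right side of (1). It ends in an upward *terminal wire* with a free end. The branches belonging to one inequality are joined by sums, followed by a half if $c=1/2$. The results of all inequalities with left side $z_P$ are joined by merges, and they enter the main stretch of $P$ through a bend. If there is no such inequality, this stretch begins at a free end.

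Place the nodes far apart, and draw every connection as a rectilinear path with at least two bends. Since crossings are allowed, each path can be given its own grid lines, and a grid of polynomial size suffices. Each wire then meets at most one comparator, and terminal wires meet none. Lemma 5 proves (a).

For (b), note that the pins and range enclosures hold up to $\delta$. Move the endpoints of a segment in the box of a second order entry into the shrunken box. This changes the first derivatives of $g$ by $O(M\delta)$. Thus every bound on an increment of a first derivative used above holds up to $O((M+\operatorname{diam}X)\delta)$.

In the definition of the signals and in Lemma 5, these bounds are only integrated over bounded lengths and added a bounded number of times. Summing the errors over the network gives (b) with a constant $C$ of polynomial length.

For (c), we first give each stretch a nominal function $a^\circ$:

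- $a_Q$ on the main stretch of $Q$ and on the line leaving it;
- $a_Q(\lambda s)$ on the vertical output of a branch;
- the sum of the inputs after a sum;
- half of the input on both outputs of a splitter, and after the merge of the half;
- zero on closed stretches.

Once the right side of an inequality for $z_P$ has been formed, we lower $a^\circ$ to $a_P/\theta$ at the next bend. This is possible because $(a_P)$ is a $\theta$-barrier. The value $a_P/\theta$ is kept up to the bend that enters the main stretch. Elsewhere bends leave $a^\circ$ unchanged. The nominal functions are nonnegative and satisfy the inequalities of Lemma 5 on all of $\mathbb R$.

Draw arcs from the incoming to the outgoing stretches of each gate, and from the horizontal to the vertical stretch of each comparator. Without the arcs that enter main stretches, this graph is acyclic. For each stretch let $j$ be the length of the longest path ending in it, and let $J$ be the largest such length. Put

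$$\vartheta=1-\frac{1-\theta}{J+1},\qquad w=\eta\,\vartheta^{\,j}a^\circ .$$

Along the arcs of the acyclic graph we gain a factor $\vartheta$. We gain it also on entering a main stretch, because $\vartheta^{J+1}\ge\theta$. Consequently,

$$w_{\rm out}\le\vartheta(w_{\rm in}+w_{\rm side}),\qquad w_{\rm out}+w_{\rm side}\le\vartheta w_{\rm in},\qquad w_{\rm v}(s)\le\vartheta w_{\rm h}(\lambda s)$$

at adders, splitters and comparators, respectively.

Choose $\kappa\le1/20$ with $2\kappa\max\{1,\lambda\}\le1-\vartheta$ for all parameters $\lambda$. Then choose $\eta$ so small that the norm bounds of Lemma 7 hold. Both numbers can be computed in polynomial time, and they do not depend on the barrier.

Lemma 7 now gives $g=f+u$ with $z_P=\eta a_P$ on $(0,1/2]$. We finally take $M$ larger than the sum of the $C^{1,1}$ norm of $f$ and the constant of that lemma. $\square$

## 5. The best bound is not computable

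THEOREM 1. *The following statements hold for second order tables in every fixed dimension $n\ge2$, with the function class $C^{1,1}$ of Definition 1.*

1. *Let $0<\varepsilon<1$ be rational. No algorithm distinguishes tables with $\underline F_{\mathcal D}(X)\ge-\varepsilon$ from tables with $\underline F_{\mathcal D}(X)\le-1$. This remains true if the algorithm is also given a piecewise polynomial $f$ that fits $\mathcal D$ and has $\min_Xf=0$.*

2. *There is a single consistent table $\mathcal D$ for which no algorithm approximates $\underline F_{\mathcal D}(\{x\})$ to a given accuracy at a given rational point $x$.*

3. *It is undecidable whether a table is consistent.*

*Proof.* It suffices to treat $n=2$, since further variables can be added with the corresponding derivatives enclosed in $[0,0]$. Apply Proposition 1 with $\theta=1/2$ to the system associated with the rules of Lemma 4. For a positive integer $m$ put

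$$s_0=\frac1{2m},\qquad p=p_P(s_0),\qquad \gamma_m=\frac{\eta}{C_0(4m^2+1)^{3}}.$$

By Lemma 3,

$$\underline F_{\mathcal D}(\{p\})=f(p)\ \text{ if }m\in S_P,\qquad \underline F_{\mathcal D}(\{p\})\le f(p)-\gamma_m\ \text{ if }m\notin S_P .$$

This proves statement 2. Adding an entry that requires $g(p)\le f(p)-\gamma_m$ proves statement 3.

For statement 1 we move this gap to the global minimum. Let $z$ be the signal of the last stretch of the terminal wire of $P$. If $m\in S_P$, then $z(s_0)\le0$ for every function that fits the table. If $m\notin S_P$, the function $u^*$ constructed for Proposition 1(c) has $z(s_0)\ge\gamma_m/2$.

Let $E$ be the last square of this wire, with center $(x_0,y_0)$ and local coordinates $(s,t)\in[-1,1]^2$. The wire meets no comparator and is not a side wire, so its trace is at our disposal. For a number $\rho\ge9$, take this trace to be $\rho(s-s_0)^2+y_0s+x_0y_0$, and add

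$$\zeta(s)\zeta(t)\big(\rho t^2+(s_0+x_0)t-\Delta\big)$$

to $h$. On the wire this term depends only on $t$. Hence the arguments of Section 4 remain valid, with the entries recomputed for the new $f$ and with the same $u^*$. On $E$ we now have

$$f+\Delta=\rho(s-s_0)^2-(s-s_0)t+\rho t^2\ge(\rho-\tfrac12)\big((s-s_0)^2+t^2\big).$$

For $\Delta=0$, both $f$ and $f+u^*$ are at least $1$ on the boundary of $E$. Their values and gradients have computable bounds. So they are nonnegative outside $E$ up to a computable distance from $E$, and further away $\zeta(s)\zeta(t)$ stays below $1$ by a computable amount. We can therefore compute a $\Delta$ for which both functions are at least $-\Delta$ outside $E$. In particular, $\min_Xf=-\Delta$.

We add the condition $g\ge-\Delta$ on four rectangles whose union is the closure of $X\setminus E$. We pin the corners of $E$, and on $E$ we prescribe $u_{yy}=0$ and $|u_{xx}|\le1$. After $M$ has been enlarged, $f$ and $f+u^*$ fit the new table.

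For every function that fits this table we have $u=-z(s)$ on $E$, with $|z'|\le1$. If $m\in S_P$, then on $E$

$$g+\Delta\ge(\rho-\tfrac12)(s-s_0)^2-|s-s_0|\ge-\frac1{4\rho-2},$$

while $g+\Delta\ge0$ elsewhere. If $m\notin S_P$, then $f+u^*+\Delta\le-\gamma_m/2$ at $(s_0,0)$. Choose $\rho$ with $1/(4\rho-2)\le\varepsilon\gamma_m/2$, and replace $g$ by $2(g+\Delta)/\gamma_m$. An algorithm as in statement 1 would now decide $S_P$. $\square$

COROLLARY 1. *Suppose that an algorithm returns a rational number $\ell\le\underline F_{\mathcal D}(X)$ for every consistent second order table in two variables. Then for every $C\ge1$ there are a table $\mathcal D$ and a function $f\in C^{1,1}$ fitting it such that*

$$\min_Xf-\ell>C\,\big(\min_Xf-\underline F_{\mathcal D}(X)\big).$$

*Proof.* Otherwise take a rational $\varepsilon\le1/(2C)$ in statement 1 of Theorem 1. The algorithm returns $\ell\ge-1/2$ in the first case and $\ell\le-1$ in the second, which is a contradiction. $\square$

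## 6. The effect of outward rounding

In this section $X=[0,1]^n$, and $M\ge1$ bounds the absolute values of all interval endpoints in the table.

THEOREM 2. *Let $\mathcal D$ be a consistent second order table, let $Y\subseteq X$ be a box, and let $0<\delta\le1/2$.*

1. *One can compute a number $\ell\le\underline F_{\mathcal D}(Y)$ such that some polynomial fitting $\mathcal D_\delta$ takes a value at most $\ell+\delta$ on $Y$. In particular,*

$$\underline F_{\mathcal D_\delta}(Y)-\delta\le\ell\le\underline F_{\mathcal D}(Y). \tag{8}$$

*For fixed $n$, the time is polynomial in the input length and in $M/\delta$.*

2. *For $n=2$ and $\delta$ given in binary, the promise problem of distinguishing $\underline F_{\mathcal D_\delta}(Y)\ge0$ from $\underline F_{\mathcal D}(Y)\le-1$ is EXPTIME-complete, even if $Y$ is a point. Consequently, no polynomial time algorithm achieves (8).*

### 6.1. An inclusion function that is optimal up to rounding

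Put $\tau=\delta/4$, $\rho=\tau/(2nM)$ and $N=\lceil20nM/(\tau\rho^2)\rceil$. Distances are measured in the maximum norm. For values $v_j$, $j\in\{0,\dots,N\}^n$, let $v_j^\alpha$ be $N^{|\alpha|}$ times the forward difference of order $\alpha$ at $j$. Its *stencil* is the box with the corners $j/N$ and $(j+\alpha)/N$.

**Algorithm 1** *Best lower bound up to rounding*

**Step 1.** For each entry $(Z,\alpha,I)$, require $v_j^\alpha\in I+[-\tau/2,\tau/2]$. If $|\alpha|=2$, do this for the stencils contained in $Z$. If $|\alpha|<2$, do this for the stencils contained in the $\rho$-neighborhood of $Z$.

**Step 2.** For each grid point $j/N$ within distance $\rho$ of $Y$, minimize $v_j$ subject to these linear inequalities. Let $\ell_0$ be the least of the minima.

**Step 3.** Return $\ell=\ell_0-\tau$.

*Proof of statement 1.* Let $g$ fit $\mathcal D$, and put $v_j=g(j/N)$. Then $v_j^\alpha$ is an average of $\partial^\alpha g$ over the stencil. For $|\alpha|<2$, this derivative is $nM$-Lipschitz. Hence $v$ is feasible, and $\ell\le\min_Yg$.

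Conversely, let $v$ attain $\ell_0$ at the index $j^*$, and let $\pi$ be the tensor product Bernstein polynomial with the coefficients $v_j$. Then $\partial^\alpha\pi(x)$ is $1$ or $1-1/N$ times the expectation of $v_j^\alpha$, where the $j_i$ are independent binomial variables with parameters $N-\alpha_i$ and $x_i$.

By Chebyshev's inequality, the stencil leaves the $\rho$-neighborhood of $x$ with probability at most $n/(N\rho^2)\le\tau/(20M)$. Moreover, $|v_j^\alpha|\le2M$ for all $j$. Let $x$ lie in the box of an entry of $\mathcal D_\tau$. Then Step 1 applies to all the stencils in the $\rho$-neighborhood of $x$. Therefore

$$\operatorname{dist}(\partial^\alpha\pi(x),I)\le\frac\tau2+\frac{3\tau}{20}+\frac{2M}N\le\tau .$$

So $\pi$ fits $\mathcal D_\tau$, and hence $\mathcal D_\delta$.

Take $x\in Y$ within distance $\rho$ of $j^*/N$. The grid function $v$ is $2nM$-Lipschitz, so the same estimate gives $\pi(x)\le\ell_0+3\tau=\ell+\delta$. For fixed $n$, the number and the size of the linear programs are polynomial in $N$ and the input length. $\square$

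By (8) and the Arzelà–Ascoli theorem, the output converges to $\underline F_{\mathcal D}(Y)$ as $\delta\to0$. By Theorem 1, for $n\ge2$ the rate of convergence cannot be computed from the table.

### 6.2. The lower bound

Adding two signals also adds their errors, so the rules of Section 3 cannot sustain exponentially many steps. Averaging does not increase errors. We can replace conjunction by averaging because of the following theorem of Goldwasser, Kalai and Rothblum [6].

*Every language in P has a public-coin interactive proof whose verifier runs in logarithmic space and polynomial time. For a word in the language, some prover makes the verifier accept with probability $1$. For any other word, no prover makes it accept with probability greater than $1/2$.*

The verifier has one-way access to the coins and to the messages of the prover.

*Proof of statement 2.* Membership in EXPTIME follows from (8). For hardness, take a language in EXPTIME and an input word $\xi$, and apply the quoted theorem to an exponentially padded version of the language. The padded word need not be stored, because its symbols are determined by $\xi$ and their positions.

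We obtain a machine with $r=\operatorname{poly}(|\xi|)$ binary tape cells that always stops within $T=2^{\operatorname{poly}(|\xi|)}$ steps. Besides deterministic, accepting and rejecting states, it has *choice* states and *coin* states. In these, the prover or a fair coin, respectively, selects one of two next states $q_0,q_1$.

For a reachable configuration, let $v$ be the least probability of rejection that the prover can achieve. Since the coins are public, $v$ is the minimum of the two successor values at a choice state, and their mean at a coin state. At the initial configuration, $v=0$ if $\xi$ is in the language, and $v\ge1/2$ otherwise.

Name the first $2r$ primes $p_{i,e}$, where $1\le i\le r$ and $e\in\{0,1\}$. Encode the tape $(e_1,\dots,e_r)$ as $m=\prod_ip_{i,e_i}$. Let $G$ have the axiom $G(1)$ and the rules $G(m)\Leftarrow G(m/p)$ for these primes. We extend the associated dilation system by unknowns $z_{q,i}$, one for each state $q$ and head position $i$, with the inequalities

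$$\begin{aligned}
z_{q,i}(s)&\le z_G(s)&&\text{if $q$ accepts},\\
z_{q,i}(s)&\le z_{q_0,i}(s),\quad z_{q,i}(s)\le z_{q_1,i}(s)&&\text{if $q$ is a choice state},\\
z_{q,i}(s)&\le\tfrac12\big(z_{q_0,i}(s)+z_{q_1,i}(s)\big)&&\text{if $q$ is a coin state}.
\end{aligned}$$

A deterministic step that reads $e$, writes $e'$ and leads to $(q',i')$ gives

$$z_{q,i}(s)\le z_{q',i'}\big(s\,p_{i,e}/p_{i,e'}\big)+z_G(p_{i,e}\,s). \tag{9}$$

The system has polynomial size. Apply Proposition 1 with $\theta=1-1/(2T)$. For the initial configuration $(q,i,m)$, let $x^*$ be the point at $s=1/(2m)$ on the segment belonging to $z_{q,i}$.

Suppose first that $\xi$ is in the language, and let $g$ fit $\mathcal D_\delta$ with $\delta\le1/8$. By Proposition 1(b), $z_G(1/(2m))\le(\Lambda+1)^rC\delta$ whenever $m$ is a product of at most $r$ of the primes. Use backward induction over the configurations with $v=0$. Each step adds at most $2(\Lambda+1)^rC\delta$ to the error, so

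$$g(x^*)\ge f(x^*)-2(T+1)(\Lambda+1)^rC\delta. \tag{10}$$

Suppose next that $\xi$ is not in the language. Define $\tilde v$ by the recursion for $v$, with an extra factor $\theta$ at every step. At the initial configuration, $\tilde v\ge\theta^T/2\ge1/4$. Let $W$ be four times the product of the $2r$ primes. Take $a_G$ from Lemma 3, and put

$$a_{q,i}(s)=\gamma\sum_{(q,i,m)\text{ reachable}}\tilde v(q,i,m)\;b\big(W(2ms-1)\big).$$

On the support of a term we have $|1/(2s)-m|\le1/4$. So the supports are disjoint, and the $C^2$ norm of $a_{q,i}$ is $O(\gamma W^4)$.

The dilations in the system carry the bump of a configuration exactly to the bumps of its successors. Thus the recursion for $\tilde v$ gives all the new barrier inequalities, except for (9) on a bump whose tape does not have $e$ in cell $i$.

In that case $p=p_{i,e}$ does not divide $m$, and $1/(2ps)$ is at least $1/(2p)$ away from the integers. By (3),

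$$a_G(ps)\ge\frac{\omega(1/W)}{C_0p^2}.$$

Hence we have a $\theta$-barrier for some $\gamma=2^{-\operatorname{poly}(|\xi|)}$ that is computable in polynomial time. Proposition 1(c) gives a function that fits $\mathcal D$ and satisfies

$$g(x^*)\le f(x^*)-\eta\gamma/4. \tag{11}$$

Rescale the square to $[0,1]^2$, and replace $g$ by $1+8(g-f(x^*))/(\eta\gamma)$. This changes the rounding parameter only by a factor of polynomial length. By (10) and (11), a $\delta$ with polynomially many digits yields the two cases of the statement, with $Y=\{x^*\}$. The last assertion follows because $\mathrm P\ne\mathrm{EXPTIME}$ by the time hierarchy theorem. $\square$

COROLLARY 2. *Consider second order tables in two variables whose intervals all have positive width and which are fitted by some polynomial. Given such a table and a point $x^*$, it is EXPTIME-hard to distinguish whether every fitting polynomial is nonnegative at $x^*$, or some fitting polynomial is at most $-1/2$ there. The degree is not restricted.*

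*Proof.* Take the tables $\mathcal D_\delta$ from statement 2 of Theorem 2, and apply statement 1. $\square$

## 7. Summary

The kite uses its data optimally. The same can be done for all first order data, and for second order data in one variable. We have proved that it cannot be done for second order data in two or more variables, in the class of functions with Lipschitz gradient. There, every computable inclusion function misses the least possible overestimation by an arbitrarily large factor on some tables.

Outward rounding restores computability, and Algorithm 1 gives a bound that is optimal up to the rounding. The corresponding decision problem is EXPTIME-complete in the plane, and its hardness persists for polynomial objective functions. It remains open whether Theorem 1 holds in the plane when only twice continuously differentiable functions are admitted.
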